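\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,listings}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Zl}{\mathbb{Z}_{(p)}}
\newcommand{\Reach}{\mathrm{Reach}}
\newcommand{\mon}{\mathbf{m}}

\title{Polynomial invariants of unramified loops\\ by modular linear algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
De Oliveira, Bensalem and Prevosto linearize solvable loops to generate invariants of bounded degree, in polynomial time for a bounded number of variables. We replace solvability by a condition of another kind: modulo some prime $p$, the Jacobian determinants of the assignments vanish on no reachable state. Our programs have polynomial assignments over $\Q$, a given initial state and non-deterministic control. Such a prime exists whenever the assignments are polynomial automorphisms, and $p=2$ works for reversible integer programs. Under this condition, we prove that an equation is invariant as soon as it is invariant modulo an explicit power of $p$, where the program becomes linear. If $p$ and the numbers of variables and control locations are bounded, all invariants of degree at most $d$ with $h$-bit integer coefficients are generated in deterministic time polynomial in $d$, $h$ and the program size. Without these bounds, an invariant is checked in doubly exponential time, and all invariants of degree at most $d$ are computed in triply exponential time.
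\end{abstract}

\section{Introduction}

The proof of a program can only be as automatic as the discovery of its loop invariants. Tests visit finitely many runs, so a claim about all runs has to rest on a relation that survives every iteration. For numerical code, this relation is often a polynomial equation.

De Oliveira, Bensalem and Prevosto~\cite{OBP} showed that linear algebra suffices for \emph{solvable} loops, in which no variable depends non-linearly on itself. They turn the loop into a linear one by naming its monomials, then characterize the semi-invariants of the linear loop as eigenvectors. The cost is polynomial for a bounded number of variables. Over $\Q$, the first step has an intrinsic limit: the iterates of a linearizable map have bounded degree. This already excludes the assignment $(x,y):=(y,x+y^2)$.

We keep the two steps and change the ring. Modulo a prime power $p^T$, solvability is not needed for linearization. The difficulty is that a congruence may hold on every reachable state while the equation is false. Our main theorem gives a precision $T$ at which this no longer happens. It applies to programs that are \emph{unramified at $p$}: the data have no $p$ in their denominators, and each assignment has an invertible Jacobian matrix modulo $p$ whenever it is executed. Branching and nested loops are allowed. As in~\cite{OBP}, all conditions are non-deterministic. For such programs we obtain the following.
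\begin{enumerate}
\item An integer polynomial of degree at most $d$ and norm at most $2^h$ is an invariant if and only if it is one modulo $p^T$, for an explicit $T$ that is linear in $h$ and polynomial in $d$ (Theorem~\ref{th:main}).
\item If $p$ and the numbers of variables and locations are bounded, all these invariants are generated in time polynomial in $d$, $h$ and the size of the program (Theorem~\ref{th:gen}, Corollary~\ref{cor}). This covers every loop in a bounded number of integer variables whose bodies have integer coefficients and Jacobian determinant $\pm1$.
\item With nothing bounded, checking an invariant takes doubly exponential time (Corollary~\ref{cor}). Computing all invariants of degree at most $d$, whatever their coefficients, takes triply exponential time (Theorem~\ref{th:height}).
\end{enumerate}

\paragraph{Outline.}
Section~\ref{prel} fixes the notation and the class of programs, and Section~\ref{overview} works through an unsolvable loop. Linearization is treated in Section~\ref{lin} and generation in Section~\ref{gen}. Section~\ref{ext} removes the bound on coefficients, and Section~\ref{mult} deals with composed loops and unknown initial states. Section~\ref{comp} compares the bounds with earlier ones. Proofs are in the appendix.

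\paragraph{State of the art.}
For affine programs the whole ideal of invariants is computable~\cite{HOPW}, in polynomial time for a single linear loop of fixed dimension~\cite{AKSV}. For unsolvable loops, the methods of~\cite{ABK,CK} extract a part that behaves linearly, and may miss invariants.

Complete methods for arbitrary polynomial assignments and bounded degree go back to M\"uller-Olm and Seidl~\cite{MS04}, and were developed by Bayarmagnai, Mohammadi and Pr\'ebet~\cite{BMP}. They wait for a chain of ideals or varieties to stabilize. Benedikt, Duff, Sharad and Worrell~\cite{BDSW} proved that checking one invariant, which is the zeroness problem for polynomial automata, is Ackermann-complete. Some restriction is thus necessary for any elementary bound. Under invertibility or dimension-preservation hypotheses, \cite{BDSW} and Novikov and Yakovenko~\cite{NY} give primitive recursive bounds that are not elementary. These are the results closest to ours. Their hypotheses differ from ours, and polynomial automorphisms satisfy all of them. We know of no earlier elementary bound even for a loop iterating one automorphism, nor of a polynomial bound in each fixed dimension for reversible integer loops.

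Several of our tools are borrowed. Analyses modulo $2^w$ are due to M\"uller-Olm and Seidl~\cite{MS07} and, for polynomial programs, to Seidl, Flexeder and Petter~\cite{SFP}. Section~\ref{lin} is a variant of them. The $p$-adic interpolation of orbits extends Skolem's method and is due to Bell, Ghioca and Tucker~\cite{Bell,BGT10}. We use Poonen's difference operator~\cite{Poonen} to carry it out. Interpolation was used in~\cite{BGT15} to bound periods of subvarieties, and Whang~\cite{Whang} used reduction modulo primes to decide periodicity of integer orbits. Our descent through irreducible varieties follows the pattern of elimination proofs in transcendence theory~\cite{NP}. Recovering an integer polynomial from a $p$-adic approximation by lattice reduction comes from~\cite{LLL}. What is new is the explicit passage from congruences to exact invariants, and the complexity bounds it yields.

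\section{Preliminaries}\label{prel}

\paragraph{Mathematical background.}
We write $x=(x_1,\dots,x_n)$. The norm $\|P\|$ of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative. The complex zero set of a set $S$ of polynomials is $V(S)$, and $\dim\emptyset=-1$. The Jacobian matrix of a map $f$ is $J_f$.

For a prime $p$, $\Zl$ is the ring of rationals with denominator prime to $p$, and $\Z_p$ is the ring of $p$-adic integers. The ring $\Z_p\langle t\rangle$ consists of the power series in variables $t$ whose coefficients lie in $\Z_p$ and tend to $0$. The valuation $v$ of a polynomial or series is the least $p$-adic valuation of its coefficients. We have $v(FF')=v(F)+v(F')$, because $\mathbb{F}_p[t]$ is a domain. Besides basic facts on dimension, we use the following results.
\begin{description}
\item[(N)] Let $k$ be a field, $m\ge2$ and $s\ge3$. If $P_1,\dots,P_e\in k[x_1,\dots,x_m]$ have degree at most $s$ and no common zero over $\overline k$, then $1=\sum A_iP_i$ for polynomials $A_i$ over $k$ with $\deg(A_iP_i)\le s^m$~\cite{Kollar}.
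\item[(M)] If $F$ divides $R\ne0$ in $\Z[y_1,\dots,y_\nu]$, then $\|F\|\le2^{\nu\deg R}\|R\|$~\cite{Mahler}.
\item[(S)] A non-zero element of $\Z_p\langle t\rangle$ in one variable has finitely many zeros in $\Z_p$ (Strassmann, see~\cite{Cassels}). Hence an element in $m$ variables is determined by its values on $\N^m$.
\item[(L)] Systems of linear congruences can be solved, and a basis of the solution lattice of a homogeneous system found, in polynomial time~\cite{KB}. From a basis of a full-rank lattice in $\Z^N$, one computes in polynomial time a \emph{reduced} basis $Q_1,\dots,Q_N$. Its Gram--Schmidt vectors satisfy $|Q_j|^2\le2^{k-1}|Q_k^*|^2$ for $j\le k$, in Euclidean norm~\cite{LLL}.
\end{description}

\paragraph{Programming model.}
A \emph{program} has $n\ge1$ variables, $\ell$ control locations, an initial location $q_0$ and an initial state $a\in\Q^n$. It has finitely many edges $q\xrightarrow{f}q'$, each carrying an assignment $x:=f(x)$ with $f\in\Q[x]^n$. A run follows any path from $q_0$. This represents the sequences, non-deterministic choices and loops of~\cite{OBP}. A single loop with any number of bodies has $\ell=1$. The size $\sigma$ of a program is the length of its description, with expanded polynomials, unary exponents and binary coefficients. Input polynomials are written in the same way.

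Let $\Reach(q)$ be the set of states in which runs arrive at $q$. A polynomial $P$ is an \emph{invariant at $q$} if it vanishes on $\Reach(q)$. We do not require the single equation $P=0$ to be preserved by the assignments.

\begin{definition}
A program is \emph{$p$-integral} if $a$ and all its coefficients lie in $\Zl$. It is \emph{unramified at $p$} if moreover $\det J_f(b)\not\equiv0\pmod p$ for every edge $q\xrightarrow{f}q'$ and every $b\in\Reach(q)$.
\end{definition}

The condition is checked by exploring at most $\ell p^n$ configurations modulo $p$. It does not force the assignments to be injective. For example $x:=x^2$, which is not linearizable over $\Q$, is unramified at every odd prime at which its initial value is a unit. We call a program a \emph{reversible integer program} if $a\in\Z^n$ and each assignment has integer coefficients and a polynomial inverse with integer coefficients. Swaps, sign changes, updates $x_i:=x_i+Q$ with $Q\in\Z[x]$ free of $x_i$, and their composites are of this kind.

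\begin{property}\label{pr:prime}
If all assignments have a non-zero constant Jacobian determinant, in particular if they are polynomial automorphisms, then the program is unramified at a prime $p\le\sigma^{O(1)}$ that can be found in polynomial time. If the data are integers and the determinants are $\pm1$, as in a reversible integer program, then $p=2$ works.
\end{property}

A map $g\in\Zl[x]^n$ has \emph{length} at most $B$ if there is an integer $c\ge1$ prime to $p$, its \emph{denominator}, such that $cg\in\Z[x]^n$ and $c,\|cg_1\|,\dots,\|cg_n\|\le2^B$. For the constants below, we count the initialization $x:=a$ as an assignment. Let $D\ge2$ and $B\ge1$ be integers bounding the degrees and lengths of the assignments. Both can be taken in $O(\sigma)$. Put
\[
M=\ell\,p^{2n^2+4n},\qquad \kappa=(4n+4)^{2n+2}.
\]

\begin{definition}
An integer $\Delta\ge M$ is \emph{admissible} if every composite of at most $M$ consecutive assignments has degree and length at most $\Delta$.
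\end{definition}

Applying one more assignment after a map of length $B'$ gives length at most $B+DB'$. Hence $\Delta=BD^M$ is always admissible, and we use this value unless stated otherwise. It is polynomial in $\sigma$ when $n$, $\ell$ and $p$ are bounded.

\section{Overview of our approach}\label{overview}

\paragraph{Steps of the generation.}
Let us look for the invariants of degree $1$ of the following loop.
\begin{lstlisting}
 (x,y,z) := (1,0,0);
 while (*) do
    (x,y,z) := (y, x + y^2 - z^4 + 4*z, z + 1)
 done
\end{lstlisting}
The $k$-th iterate of the body has degree $2^k$ in $y$, so there is no linearization over $\Q$. The Jacobian determinant is $-1$, and we take $p=2$.

The first step is to linearize modulo $2^T$. For $T=1$ we have $y^2\equiv y$ and $z^4\equiv z$, and the body becomes $(y,x+y+z,z+1)$. In general $(y^2-y)^T\equiv0\pmod{2^T}$ for every integer $y$, so exponents below $2T$ suffice.

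The second step computes, by linear algebra, the lattice of the polynomials of degree at most $1$ that vanish modulo $2^T$ on all states. Here the states are $((k-1)^2,k^2,k)$, so the result can be checked by hand. A basis is
\[
P_0=x-y+2z-1,\qquad 2^{T-1}(y-z),\qquad 2^Tz,\qquad 2^T.
\]
Only the multiples of $P_0$ are true invariants. Every other element of the lattice has norm at least $2^{T-2}$, whereas $\|P_0\|=5$. For large $T$, lattice reduction therefore isolates $P_0$. Note that the equation $P_0=0$ is not preserved by the body: it holds at $(3,2,0)$ and fails at the image $(2,7,1)$. So $P_0$ is not an eigenvector.

\paragraph{Choice of the precision.}
It remains to know in advance which $T$ is large enough. We split the reachable states according to their residues and to the Jacobian matrix of the run. Each resulting set behaves like an irreducible variety: if a product is $p$-adically small on it, so is one of the factors. A false invariant would be very small on such a set. From it we build an irreducible variety whose equations are still small. Either these varieties are preserved by the assignments, or we obtain a variety of lower dimension. The dimension drops at most $n$ times, and each drop costs only a polynomial loss. We end with a preserved system of equations that are small at the initial state. Having short integer coefficients, they vanish there exactly, so the invariant was true after all.

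\section{Automated generation of loop invariants}

\subsection{Modular linearization of polynomial loops}\label{lin}

Fix $T\ge1$ and let $K=(pT)^n$. For $b\in\Zl^n$, let $\mon(b)\in(\Z/p^T)^K$ be the vector of the monomials $b^\alpha$ with all $\alpha_i<pT$. Only $p$-integrality is needed in this subsection.

\begin{property}\label{pr:lin}
For each assignment $f$ of a $p$-integral program, one can compute in time $(\sigma K)^{O(1)}$ a matrix $A_f$ over $\Z/p^T$ such that $\mon(f(b))=A_f\,\mon(b)$ for all $b\in\Zl^n$.
\end{property}

We say that $P\in\Z[x]$ is an \emph{invariant modulo $p^T$} at $q$ if $P(b)\equiv0\pmod{p^T}$ for all $b\in\Reach(q)$. For $\deg P<pT$, this means that the coefficient vector of $P$ is orthogonal to the module $W_q$ generated by the vectors $\mon(b)$, $b\in\Reach(q)$.

\begin{property}\label{pr:span}
For a $p$-integral program, one can compute in time $(\sigma K)^{O(1)}$ generators of each $W_q$. Each generator is $\mon(b)$ for a state $b$ reached at $q$ in at most $\ell TK$ steps.
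\end{property}

\subsection{Invariant generation}\label{gen}

\paragraph{From congruences to equations.}
An invariant with integer coefficients is an invariant modulo every $p^T$. For unramified programs, one explicit modulus gives the converse.

\begin{theorem}\label{th:main}
Consider a program unramified at $p$, an admissible $\Delta$, and integers $d,h\ge1$. Let $P\in\Z[x]$ have degree at most $d$ and norm at most $2^h$, and let
\[
T\ge h\,(d+\Delta)^{\kappa}.
\]
Then $P$ is an invariant at a location $q$ if and only if it is an invariant modulo $p^T$ at $q$.
\end{theorem}

The constant polynomials $p^k$ show that $T$ has to grow linearly with $h$.

\paragraph{Algorithm.}
The input is a program, a prime $p$ at which it is unramified, a location $q$ and bounds $d,h$. Let $N=\binom{n+d}{n}$.
\begin{enumerate}
\item Set $T=(h+N)(d+\Delta)^\kappa$ and compute generators of $W_q$.
\item Compute the lattice $\Lambda\subseteq\Z^N$ of the invariants modulo $p^T$ at $q$ of degree at most $d$.
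\item Compute a reduced basis of $\Lambda$, and return its elements of norm at most $2^{h+N}$.
\end{enumerate}

\begin{theorem}\label{th:gen}
For a program unramified at $p$, the algorithm returns only invariants at $q$. Every invariant at $q$ in $\Z[x]$ of degree at most $d$ and norm at most $2^h$ is an integer combination of the returned polynomials. The algorithm is deterministic and runs in time $\sigma^{O(1)}h^{O(n)}(d+\Delta)^{O(n\kappa)}$.
\end{theorem}

\begin{corollary}\label{cor}
Consider programs given with a prime $p$ at which they are unramified.
\begin{enumerate}
\item If $n$, $\ell$ and $p$ are bounded, generation takes time polynomial in $\sigma$, $d$ and $h$. Whether a given polynomial is an invariant is decided in polynomial time. If it is not, some run of polynomial length refutes it.
\item In general, whether a given polynomial is an invariant is decided in doubly exponential time.
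\end{enumerate}
In particular, the first item holds for reversible integer programs with bounded $n$ and $\ell$, and the second for all programs whose assignments are polynomial automorphisms over $\Q$. In these two cases no prime has to be supplied.
\end{corollary}

\subsection{Extension of the method}\label{ext}

Theorem~\ref{th:gen} asks for a bound on the coefficients as well as on the degree. To be complete for a given degree, we need to know how large the coefficients of a basis can be.

\begin{theorem}\label{th:height}
There is an absolute constant $C$ with the following property. For a program unramified at $p$, the space of the invariants at $q$ of degree at most $d$ has a basis of integer polynomials of norm at most $2^h$, where
\[
\log_2h=\bigl(\sigma(d+\Delta)^\kappa\bigr)^{Cn^2}.
\]
Given $p$, and $d$ in unary, a basis is therefore computable in exponential time if $n$, $\ell$ and $p$ are bounded, and in triply exponential time in general.
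\end{theorem}

\subsection{Multiple loops and unknown initial states}\label{mult}

Our theorems concern arbitrary control graphs, so several bodies, successive loops and nested loops need no separate treatment. Two reductions widen their scope further.

\paragraph{Assignments outside loops.}
No Jacobian condition is needed on the edges of a $p$-integral program that lie on no cycle. Add for each location $q$ a block $w^q$ of $n$ variables, initially zero. On such an edge leaving $q$, replace $x:=f(x)$ by
\[
(x,w^q):=(w^q+f(x),\,x),
\]
as is usual in reversible computing. The Jacobian determinant is $\pm1$. A run never returns to $q$ after this edge, so $w^q$ is still zero when the edge is taken, and $x$ evolves as before. The new program has $n(\ell+1)$ variables, and we keep the invariants that involve only $x$.

\paragraph{Parametrized invariants.}
Suppose that the Jacobian determinants are non-zero constants and that the initial state is unknown. Add a copy $x^0$ of the variables, start from zero, and precede the program by a loop whose $i$-th body increments both $x_i$ and $x_i^0$. Property~\ref{pr:prime} applies to the new program, which enters the old one in the states $x=x^0\in\N^n$. A polynomial vanishing on $\N^n$ is zero. Hence $P(x^0,x)$ is an invariant at an old location exactly when it relates the initial and current states there for \emph{every} initial state in $\Q^n$.

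\section{Complexity and comparison}\label{comp}

The method has not been implemented, and its exponents are too large for direct use. Table~\ref{tab} compares worst-case bounds.

\begin{table}[htbp]
\caption{Bounds for a given initial state and non-deterministic control}\label{tab}
\centering\small
\begin{tabular}{|p{3.3cm}|p{2.5cm}|p{3.1cm}|p{2.5cm}|}
\hline
Programs & Task & Earlier bound & This paper\\
\hline\hline
Reversible integer, $n$ and $\ell$ bounded & Checking & Iterated exponential~\cite{BDSW,NY} & Polynomial\\
\hline
Reversible integer, $n$ and $\ell$ bounded & Generation for given $d$, $h$ & Computable~\cite{MS04,BMP} & Polynomial\\
\hline
Automorphisms over $\Q$ & Checking & Primitive recursive~\cite{BDSW,NY} & Doubly exponential\\
\hline
Automorphisms over $\Q$ & Generation for given $d$ & Computable~\cite{MS04,BMP} & Triply exponential\\
\hline
Arbitrary & Checking & Ackermann-complete~\cite{BDSW} & Not covered\\
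\hline
\end{tabular}
\end{table}

\paragraph{Solvable loops.}
Let $n$ be bounded, and let the loop iterate one solvable map $f$: each block of variables is updated by a matrix applied to that block, plus a polynomial in the earlier blocks. Suppose these matrices are invertible. Then $\det J_f$ is a non-zero constant, so $p$ and $M$ can be taken polynomial in $\sigma$.

Give weight $D^{j-1}$ to the variables of the $j$-th block. Composition with $f$ does not increase the weighted degree. It thus acts on the polynomials of weighted degree at most $dD^{n-1}$ by a matrix whose dimension $K'$ and bit size are polynomial. The powers of this matrix give the iterates of $f$, so a polynomial $\Delta$ is admissible. By Cayley--Hamilton, the invariants of degree at most $d$ are the polynomials of that degree range vanishing on the first $K'$ states, so a polynomial $h$ suffices. Theorem~\ref{th:gen} therefore recovers the polynomial bound of~\cite{OBP} for these loops, with no restriction on $p$. A solvable loop with a singular matrix is not unramified, and remains a case for the method of~\cite{OBP}.

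\section{Conclusion and future work}

For unramified programs, linear algebra modulo one explicit prime power finds all invariants of given degree and coefficient size, even if no linearization exists over $\Q$. The cost is elementary, and it is polynomial when $n$, $\ell$ and $p$ are bounded. We do not know whether the coefficient length in Theorem~\ref{th:height} can be made polynomial under the same restrictions. This would remove $h$ from Corollary~\ref{cor}. Guards and ramified loops with a single body are also left open by our argument.

\begin{thebibliography}{99}

\bibitem{AKSV} R.~Ait El Manssour, G.~Kenison, M.~Shirmohammadi, and A.~Varonka. Simple linear loops: algebraic invariants and applications. In \emph{POPL 2025}.

\bibitem{ABK} D.~Amrollahi, E.~Bartocci, G.~Kenison, L.~Kov\'acs, M.~Moosbrugger, and M.~Stankovi\v{c}. (Un)Solvable loop analysis. arXiv:2306.01597.

\bibitem{BMP} E.~Bayarmagnai, F.~Mohammadi, and R.~Pr\'ebet. Algebraic and algorithmic methods for computing polynomial loop invariants. arXiv:2412.14043.

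\bibitem{Bell} J.~P. Bell. A generalised Skolem--Mahler--Lech theorem for affine varieties. \emph{J. London Math. Soc.}, 73, 2006.

\bibitem{BGT10} J.~P. Bell, D.~Ghioca, and T.~J. Tucker. The dynamical Mordell--Lang problem for \'etale maps. \emph{Amer. J. Math.}, 132, 2010.

\bibitem{BGT15} J.~P. Bell, D.~Ghioca, and T.~J. Tucker. Applications of $p$-adic analysis for bounding periods of subvarieties under \'etale maps. arXiv:1310.5775.

\bibitem{BDSW} M.~Benedikt, T.~Duff, A.~Sharad, and J.~Worrell. Polynomial automata: zeroness and applications. In \emph{LICS 2017}.

\bibitem{Cassels} J.~W.~S. Cassels. \emph{Local Fields}. Cambridge University Press, 1986.

\bibitem{CK} J.~Cyphert and Z.~Kincaid. Solvable polynomial ideals: the ideal reflection for program analysis. In \emph{POPL 2024}.

\bibitem{OBP} S.~de Oliveira, S.~Bensalem, and V.~Prevosto. Polynomial invariants by linear algebra. In \emph{ATVA 2016}. arXiv:1611.07726.

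\bibitem{HOPW} E.~Hrushovski, J.~Ouaknine, A.~Pouly, and J.~Worrell. Polynomial invariants for affine programs. In \emph{LICS 2018}.

\bibitem{KB} R.~Kannan and A.~Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. \emph{SIAM J. Comput.}, 8, 1979.

\bibitem{Kollar} J.~Koll\'ar. Sharp effective Nullstellensatz. \emph{J. Amer. Math. Soc.}, 1, 1988.

\bibitem{LLL} A.~K. Lenstra, H.~W. Lenstra, and L.~Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261, 1982.

\bibitem{Mahler} K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37, 1962.

\bibitem{MS04} M.~M\"uller-Olm and H.~Seidl. Computing polynomial program invariants. \emph{Inf. Process. Lett.}, 91, 2004.

\bibitem{MS07} M.~M\"uller-Olm and H.~Seidl. Analysis of modular arithmetic. \emph{ACM Trans. Program. Lang. Syst.}, 29(5), 2007.

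\bibitem{NP} Yu.~V. Nesterenko and P.~Philippon, editors. \emph{Introduction to Algebraic Independence Theory}. Lecture Notes in Math. 1752. Springer, 2001.

\bibitem{NY} D.~Novikov and S.~Yakovenko. Trajectories of polynomial vector fields and ascending chains of polynomial ideals. \emph{Ann. Inst. Fourier}, 49, 1999.

\bibitem{Poonen} B.~Poonen. $p$-adic interpolation of iterates. \emph{Bull. London Math. Soc.}, 46, 2014.

\bibitem{SFP} H.~Seidl, A.~Flexeder, and M.~Petter. Analysing all polynomial equations in $\Z_{2^w}$. In \emph{SAS 2008}.

\bibitem{Whang} J.~P. Whang. On periodic orbits of polynomial maps. arXiv:2305.13529.

\end{thebibliography}

\newpage
\section{Appendix}

\paragraph{Choice of the prime.}

\begin{proof}[of Property~\ref{pr:prime}]
By the chain rule, the Jacobian determinant of an automorphism is a unit of $\Q[x]$, and of $\Z[x]$ in the reversible integer case. A constant Jacobian determinant equals $\det J_f(0)$, so it has $\sigma^{O(1)}$ bits. Multiply the numerators of these determinants and all denominators of the program. Any prime not dividing the product is suitable. The product has $\sigma^{O(1)}$ bits, so one of the first $\sigma^{O(1)}$ primes will do. For integer data and determinants $\pm1$, the product is $\pm1$. \qed
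\end{proof}

\paragraph{Linearization.}

\begin{proof}[of Property~\ref{pr:lin}]
Consider the quotient of $(\Z/p^T)[x]$ by the monic polynomials $(x_i^p-x_i)^T$. It is a free module whose basis is formed by our $K$ monomials, and its operations take time $K^{O(1)}$. By Fermat's little theorem, evaluation at any $b\in\Zl^n$ is well defined on it. Take as row $\alpha$ of $A_f$ the coordinates of $f_1^{\alpha_1}\cdots f_n^{\alpha_n}$ in this quotient. \qed
\end{proof}

\begin{proof}[of Property~\ref{pr:span}]
Store $\mon(a)$ at $q_0$. Whenever a vector $w$ is stored at $q$ and there is an edge $q\xrightarrow{f}q'$, store $A_fw$ at $q'$, unless it lies in the module already generated there. This test is done by (L). Each insertion multiplies the cardinality of one module by at least $p$, so there are at most $\ell TK$ insertions. Every stored vector thus has the announced form. At the end the modules are stable along all edges, so they contain $\mon(b)$ for every reachable $b$. \qed
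\end{proof}

\paragraph{Corridors.}
From now on the program is unramified at $p$. Form a finite graph whose nodes are triples $(q,\bar b,\bar J)$, with $\bar b\in(\Z/p^4)^n$ and $\bar J$ an $n\times n$ matrix over $\Z/p^2$. The \emph{root} is $(q_0,a\bmod p^4,\mathrm{Id})$. Each edge $q\xrightarrow{f}q'$ of the program gives edges
\[
(q,\bar b,\bar J)\xrightarrow{\ f\ }\bigl(q',f(\bar b),J_f(\bar b)\bar J\bigr).
\]
Keep only the nodes reachable from the root. There are at most $M$ of them. Their matrices $\bar J$ are invertible, because the program is unramified. Runs correspond to paths from the root.

Such a path visits strongly connected components $C_0,\dots,C_k$ in order, and goes from each to the next by one edge. Its \emph{corridor} is the subgraph made of these components, with all their internal edges, and of these $k$ connecting edges. For a corridor $G$ and a node $u$ of $G$, let $O_u$ be the non-empty set of states produced by the paths of $G$ from the root to $u$. Then $\Reach(q)$ is the union of the sets $O_u$, over all corridors and all their nodes $u$ with location $q$.

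Fix a corridor $G$. For $F\in\Z[U,x]$, where $U$ is a possibly empty list of additional indeterminates, put
\[
\mu_u(F)=\min_{b\in O_u}v\bigl(F(U,b)\bigr)\in\N\cup\{\infty\}.
\]

\begin{lemma}\label{lem:prod}
For all $F_1,\dots,F_e\in\Z[U,x]$, we have $\mu_u(F_1\cdots F_e)\le2\sum_i\mu_u(F_i)$.
\end{lemma}

\begin{proof}
\emph{Cycles are close to the identity.} For each node $w$, choose a representative $a_w\in\Z^n$ of its residue $\bar b$, and use at $w$ the coordinates $z$ given by $x=a_w+p^2z$. An edge $w\xrightarrow{f}w'$ becomes
\[
\tilde f(z)=p^{-2}\bigl(f(a_w+p^2z)-a_{w'}\bigr).
\]
Since $f(a_w)\equiv a_{w'}\pmod{p^4}$, expansion shows that $\tilde f$ has coefficients in $\Zl$ and that $\tilde f(z)\equiv J_f(a_w)z\pmod{p^2}$, coefficient by coefficient. Along a closed path, the product $A$ of these matrices satisfies $A\bar J=\bar J$, so $A\equiv\mathrm{Id}\pmod{p^2}$. The composite $\tilde g$ along a closed path is therefore congruent to $z$ modulo $p^2$.

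It follows that the linear operator $\partial:H\mapsto H\circ\tilde g-H$ on $\Z_p[U,z]$ raises valuations by at least $2$. For $t\in\N$,
\begin{equation}\label{eq:newton}
H\circ\tilde g^{\,t}=\sum_{j\ge0}\binom tj\partial^jH.
\end{equation}
For $j\ge1$ the valuation of $\binom{p^k}{j}$ is at least $k-v(j)$. Hence $\tilde g^{\,p^k}(z)\equiv z\pmod{p^k}$.

\emph{Interpolation.} A \emph{scheme} is a family of paths of $G$ from the root to $u$ of the form $\alpha_0\gamma_1^{t_1}\alpha_1\cdots\gamma_m^{t_m}\alpha_m$, where the $\gamma_i$ are closed paths and $t\in\N^m$. Let $b(t)\in O_u$ be the state produced. The coordinates $z$ of $a$ at the root lie in $\Zl$. Applying~\eqref{eq:newton} to each $\gamma_i$ gives, for any $F\in\Z[U,x]$,
\[
F(U,b(t))=\sum_{j\in\N^m}c_j(U)\prod_i\binom{t_i}{j_i},\qquad c_j\in\Z_p[U],\quad v(c_j)\ge2|j|,
\]
where $|j|=\sum j_i$. Each $c_j$ is an iterated finite difference of the left side at $t=0$, so also $v(c_j)\ge\mu_u(F)$. With $j!=\prod j_i!$ we have $v(j!)\le|j|$, and thus
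\[
v(c_j/j!)\ge v(c_j)-|j|\ge\max\bigl(|j|,\ \mu_u(F)/2\bigr).
\]
The sum therefore converges to a series $\widehat F\in\Z_p\langle U,t\rangle$, and
\begin{equation}\label{eq:gauss}
\mu_u(F)/2\le v(\widehat F)\le v\bigl(F(U,b(t))\bigr)\qquad\text{for all }t\in\N^m.
\end{equation}
By (S), the map $F\mapsto\widehat F$ is multiplicative.

\emph{Choice of the scheme.} We may assume that each $\mu_u(F_i)$ is finite. Let it be attained at the state $b^i$ produced by a path $\beta^i$, and let $k$ exceed all these values. The paths $\beta^i$ cross the same components by the same connecting edges. In a component $C_j$, their portions $\beta^i_j$ thus have the same first node and the same last node. Choose a path $\rho_j$ in $C_j$ from that last node back to the first. Consider the scheme whose portion in $C_j$ is
\[
(\beta^1_j\rho_j)^{t_{j1}}\cdots(\beta^e_j\rho_j)^{t_{je}}\ \beta^1_j\ (\rho_j\beta^1_j)^{t_{j0}}.
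\]
Given $i$, set $t_{ji}=1$ and $t_{j0}=p^k-1$ for all $j$, and set the other exponents to $0$. The portion becomes $\beta^i_j(\rho_j\beta^1_j)^{p^k}$. Its last factor acts as the identity modulo $p^k$, and all assignments preserve congruences. Hence $b(t)\equiv b^i\pmod{p^k}$, and~\eqref{eq:gauss} gives $v(\widehat F_i)\le\mu_u(F_i)$. Using~\eqref{eq:gauss} for the product, we conclude that
\[
\mu_u(F_1\cdots F_e)\le2v(\widehat F_1\cdots\widehat F_e)=2\sum_iv(\widehat F_i)\le2\sum_i\mu_u(F_i).
\]
\qed
\end{proof}

\paragraph{Elimination.}
The next two lemmas do not involve the program. They are forms of classical facts on eliminants and Chow forms.

\begin{lemma}\label{lem:elim}
Let $m\ge2$, $s\ge3$ and $E=s^{2m^2}$. Let $P_1,\dots,P_e\in\Z[y,x_1,\dots,x_m]$ have degree at most $s$ and norm at most $2^H$, where $y$ is a list of parameters and $H\ge0$. Suppose that the complex values of $y$ for which the $P_i$ have a common zero are not Zariski dense. Then the ideal they generate over $\Z$ contains a non-zero $R\in\Z[y]$ with $\deg R\le sE$ and $\|R\|\le2^{HE}$.
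\end{lemma}

\begin{proof}
The ideal generated over $\Q$ meets $\Q[y]\setminus\{0\}$, so the $P_i$ have no common zero over $\overline{\Q(y)}$. By (N), $1$ is a $\Q(y)$-linear combination of products $x^\alpha P_i$ of degree at most $s^m$ in $x$. View these products as columns with at most $(s^m+1)^m\le E$ entries in $\Z[y]$. Extract a basis of their span, and let $R$ be a non-zero maximal minor of this basis. By Cramer's rule, $R\cdot1$ is a $\Z[y]$-linear combination of the columns. In each column, the entries have degree at most $s$ and their norms sum to at most $2^H$. Expanding the determinant gives both bounds. \qed
\end{proof}

\begin{lemma}\label{lem:chow}
Let $0\le r<n$, let $U$ be an $(r+1)\times n$ matrix of indeterminates, and let $F\in\Q[U,y_0,\dots,y_r]$ be irreducible. Put
\[
X=\{x\in\C^n: F(U,Ux)=0\text{ identically in }U\}.
\]
Then either $\dim X<r$, or $X$ is irreducible over $\Q$ and of dimension $r$.
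\end{lemma}

\begin{proof}
Suppose $\dim X\ge r$. As $X$ is defined over $\Q$, it contains a closed set $Z$ of dimension $r$ that is defined and irreducible over $\Q$. Assume that some $b$ lies in $X\setminus Z$.

The Zariski closure of $\{\lambda(z-b):\lambda\in\C,\ z\in Z\}$ is a cone of dimension at most $r+1$. The kernel of a general matrix $U_0$ thus meets it only in $0$. By compactness of the unit sphere of the cone, there are $\varepsilon>0$ and a Euclidean neighbourhood $\Omega$ of $U_0$ such that
\begin{equation}\label{eq:far}
|Uz-Ub|\ge\varepsilon|z-b|\qquad(U\in\Omega,\ z\in Z).
\end{equation}
Let $W$ be the Zariski closure of the image of $\C^{(r+1)n}\times Z$ under $(U,z)\mapsto(U,Uz)$. By~\eqref{eq:far}, the fibres with $U\in\Omega$ are bounded, hence finite. So $W$ has dimension $(r+1)n+r$, which is that of $V(F)$. It is defined over $\Q$ and contained in $V(F)$, and $F$ is irreducible. Therefore $W=V(F)$.

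The image is constructible, so $W$ is also its Euclidean closure. Since $b$ is at positive distance from $Z$, \eqref{eq:far} shows that $(U_0,U_0b)\notin W$. This contradicts $b\in X$. Hence $X=Z$. \qed
\end{proof}

\paragraph{Invariants set.}
Fix a corridor $G$ and an integer $h\ge1$. Put $\omega=8(n+1)^2$, so that $\kappa=(2\omega)^{n+1}$. Note that $\Delta\ge M\ge(n+1)^2\ge4$. An integer polynomial has \emph{size} at most $s$ if its degree is at most $s$ and its norm at most $2^{hs}$.

Let $g$ be the composite along a path of $G$ from $w$ to $w'$ with at most $M$ edges, and let $c$ be its denominator. Put $g^\sharp P=c^{\deg P}\,P\circ g$, and $g^\sharp0=0$. This is an integer polynomial of norm at most $2^{\Delta\deg P}\|P\|$. Since $g(O_w)\subseteq O_{w'}$, for $P$ of size at most $s$ we get
\begin{equation}\label{eq:pull}
g^\sharp P\text{ has size at most }2s\Delta,\qquad\mu_w(g^\sharp P)\ge\mu_{w'}(P).
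\end{equation}

A family $(Z_w)$ of algebraic subsets of $\C^n$, indexed by the nodes of $G$, is \emph{inductive} if $a\in Z_{\mathrm{root}}$ and $f(Z_w)\subseteq Z_{w'}$ for every edge $w\xrightarrow{f}w'$ of $G$. In that case $O_w\subseteq Z_w$ for all $w$. Intersections of inductive families are inductive.

\begin{lemma}\label{lem:descent}
Let $-1\le r<n$ and $s\ge\Delta$ be integers, and let $u$ be a node of $G$. Let $S\subset\Z[x]$ be a finite set of polynomials of size at most $s$, such that
\[
\dim V(S)\le r\qquad\text{and}\qquad\mu_u(P)\ge h\,s^{(2\omega)^{r+2}}\quad\text{for all }P\in S.
\]
Then there is an inductive family with $Z_u\subseteq V(S)$, whose members are defined by rational polynomials of degree at most $s^{\omega^{r+1}}$.
\end{lemma}

\begin{proof}
Let $b_w$ be the state produced by a shortest path of $G$ from the root to $w$. As a constant map, it has length at most $\Delta$, with some denominator $c$. We first observe:
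\begin{quote}
$(*)$ If $P$ has size at most $s'$, with $s'\ge\Delta$, and $\mu_w(P)\ge hs'^3$, then $P(b_w)=0$.
\end{quote}
Indeed, $c^{\deg P}P(b_w)$ is an integer of absolute value at most $2^{2hs'^2}$ that is divisible by $p^{hs'^3}$.

We argue by induction on $r$, for all $s$, $u$ and $S$ at once. By $(*)$ we have $b_u\in V(S)$, so the case $r=-1$ is vacuous. Let $r\ge0$, and put
\[
L=s^{7(n+1)^2},\qquad\tau=h\,s^{(2\omega)^{r+2}},\qquad\tau'=h\,(s^\omega)^{(2\omega)^{r+1}}.
\]
Then $4L\le s^3L\le s^\omega$ and $\tau\ge s^\omega\tau'\ge4L\tau'$. Let $\mathcal A$ be the set of nodes from which $u$ can be reached in $G$. It contains the root.

\emph{Step 1: a small eliminant at each $w\in\mathcal A$.} Let $g$ be the composite along a shortest path of $G$ from $w$ to $u$, with denominator $c$, and let $\Theta=\det J_{cg}\in\Z[x]$. The norms in each row of $J_{cg}$ sum to at most $\Delta2^\Delta$. Hence $\deg\Theta\le n\Delta$ and $\|\Theta\|\le2^{2n\Delta}$. By the chain rule and because the program is unramified, $\Theta(b)$ is a unit of $\Zl$ for all $b\in O_w$.

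Take $U$ and $y$ as in Lemma~\ref{lem:chow}. Consider the following polynomials in the $n+1$ variables $(x,\xi)$, with parameters $(U,y)$:
\[
g^\sharp P\quad(P\in S),\qquad1-\xi\Theta,\qquad y_i-(Ux)_i\quad(0\le i\le r).
\]
They have size at most $s^3$. Outside $V(\Theta)$ the map $g$ is locally biholomorphic, so $g^{-1}(V(S))\setminus V(\Theta)$ has dimension at most $r$. The parameters for which there is a common zero thus form a set of dimension at most $(r+1)n+r$, which is not dense.

Lemma~\ref{lem:elim} gives a non-zero $R\in\Z[U,y]$ in the ideal, of size at most $s^3s^{6(n+1)^2}\le L$. For $b\in O_w$, substitute $x=b$, $y=Ub$ and $\xi=1/\Theta(b)$. This writes $R(U,Ub)$ as a combination of the values $P(g(b))$, $P\in S$, with coefficients in $\Zl[U]$. Hence $\mu_w(R(U,Ux))\ge\tau$.

\emph{Step 2: an irreducible variety at each $w\in\mathcal A$.} Write $R=F_0F_1\cdots F_e$, where $F_0\in\Z$ and the other factors are irreducible and non-constant in $\Z[U,y]$. Then $e\le L$ and $v(F_0)\le hL\le\tau/4$. By Lemma~\ref{lem:prod},
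\[
\sum_{i=1}^e\mu_w\bigl(F_i(U,Ux)\bigr)\ge\tau/2-v(F_0)\ge\tau/4.
\]
So some non-constant factor $F$ satisfies $\mu_w(F(U,Ux))\ge\tau/(4L)\ge\tau'$.

Let $S_w\subset\Z[x]$ be the set of coefficients of $F(U,Ux)$, viewed as a polynomial in $U$. Each of them has $\mu_w\ge\tau'$. As $R$ has at most $n(n+1)$ variables, (M) gives
\[
\|F(U,Ux)\|\le n^L\,2^{n(n+1)L}\,2^{hL}\le2^{h(n+1)^2L}.
\]
The elements of $S_w$ thus have size at most $sL$. By Lemma~\ref{lem:chow}, either $\dim V(S_w)<r$, or $V(S_w)$ is irreducible over $\Q$ of dimension $r$.

\emph{Step 3: preservation or descent.} For $w\in\mathcal A$, let $S_w^+$ consist of:
\begin{itemize}
\item the elements of $S_w$;
\item the polynomials $f^\sharp P$, for all edges $w\xrightarrow{f}w'$ of $G$ with $w'\in\mathcal A$ and all $P\in S_{w'}$;
\item the elements of $S$, if $w=u$.
\end{itemize}
By~\eqref{eq:pull}, these polynomials have size at most $2sL\Delta\le s^\omega$ and satisfy $\mu_w\ge\tau'$.

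Call $w$ \emph{low} if $\dim V(S_w^+)<r$. For each low $w$, apply the induction hypothesis to $r-1$, $s^\omega$, $w$ and $S_w^+$. Let $(Y_w)$ be the intersection of the families obtained, or the constant family $\C^n$ if no node is low. It is inductive, and $Y_w\subseteq V(S_w^+)$ for each low $w$. If $w\in\mathcal A$ is not low, then $V(S_w^+)$ is a subset of $V(S_w)$, defined over $\Q$ and of dimension at least $r$. By Step~2 the two sets are then equal.

Put $Z_w=Y_w\cap V(S_w)$ for $w\in\mathcal A$, and $Z_w=\C^n$ otherwise. For all $w\in\mathcal A$, low or not, we have $Z_w\subseteq V(S_w^+)$. In particular $Z_u\subseteq V(S)$. Consider an edge $w\xrightarrow{f}w'$ of $G$. If $w'\notin\mathcal A$ there is nothing to check. Otherwise $w\in\mathcal A$, and
\[
f(Z_w)\subseteq f(Y_w)\cap f\bigl(V(S_w^+)\bigr)\subseteq Y_{w'}\cap V(S_{w'})=Z_{w'}.
\]
Moreover $a\in Y_{\mathrm{root}}$, and $a\in V(S_{\mathrm{root}})$ by $(*)$ with $s'=s^\omega$. So $(Z_w)$ is inductive. Its equations have degree at most $(s^\omega)^{\omega^r}=s^{\omega^{r+1}}$. \qed
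\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
One direction is clear. Let $P\ne0$ be an invariant modulo $p^T$ at $q$. Take any corridor and any of its nodes $u$ with location $q$. Then $\mu_u(P)\ge T$. Lemma~\ref{lem:descent} applies with $S=\{P\}$, $r=n-1$ and $s=d+\Delta$, and gives $O_u\subseteq Z_u\subseteq V(P)$. These sets $O_u$ cover $\Reach(q)$. \qed
\end{proof}

\paragraph{Complexity.}

\begin{proof}[of Theorem~\ref{th:gen}]
The returned polynomials are invariants by Theorem~\ref{th:main}, applied with $h+N$ in place of $h$.

The lattice $\Lambda$ contains $p^T\Z^N$, so it has full rank. Let $Q_1,\dots,Q_N$ be the reduced basis. Let $P\ne0$ be an integer invariant of degree at most $d$ and norm at most $2^h$. Then $P\in\Lambda$, so $P=\sum_{j\le k}\lambda_jQ_j$ with integers $\lambda_j$ and $\lambda_k\ne0$. Projecting on $Q_k^*$ gives $|Q_k^*|\le|P|\le2^h$. By (L), for $j\le k$,
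\[
\|Q_j\|\le\sqrt N\,2^{(N-1)/2}\,2^h\le2^{h+N}.
\]
So $Q_1,\dots,Q_k$ are all returned.

By Properties~\ref{pr:lin} and~\ref{pr:span} and by (L), the time is $(\sigma K)^{O(1)}$ with $K=(pT)^n$. The stated bound follows from $p\le\Delta$ and $N\le(d+1)^n$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
To check a polynomial, clear its denominators, take $T=h(d+\Delta)^\kappa$ as in Theorem~\ref{th:main}, and test orthogonality to the generators of $W_q$. If the test fails, Property~\ref{pr:span} provides a refuting run of at most $\ell TK$ steps. For bounded $n$, $\ell$ and $p$, the numbers $M$ and $\kappa$ are bounded, so $\Delta$, $T$ and $K$ are polynomial. In general $M$ and $\kappa$ are at most exponential in a polynomial of the input length, so $\Delta$, $T$ and $K$ are at most doubly exponential. The two special cases follow from Property~\ref{pr:prime}. \qed
\end{proof}

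\paragraph{Extension of the method.}
The degree bound of Lemma~\ref{lem:descent} does not depend on $h$. This lets us describe the invariants by one system of equations.

\begin{proof}[of Theorem~\ref{th:height}]
Put $\delta=(d+\Delta)^\kappa$. Fix a corridor $G$ and a node $u$, and let $I\subseteq\Q^N$ be the space of the polynomials of degree at most $d$ that vanish on $O_u$.

Let $P\in I$ be non-zero. An integer multiple of $P$ has $\mu_u=\infty$, and it has size at most $d+\Delta$ for a large enough $h$. Lemma~\ref{lem:descent} gives an inductive family with $Z_u\subseteq V(P)$, defined in degree at most $\delta$. After extracting a basis and padding with zeros, each $Z_w$ is defined by $(\delta+1)^n$ polynomials $Q_{w,j}$. For $P=0$, take all $Q_{w,j}=0$.

The required properties of the family are the equations $Q_{\mathrm{root},j}(a)=0$ and inclusions of the form $Z_w\subseteq V(Q)$. Here either $w=u$ and $Q=P$, or $Q=c^\delta\,Q_{w',j}\circ f$ for an edge $w\xrightarrow{f}w'$ with denominator $c$. In both cases $\deg Q<\delta^2$. By (N), such an inclusion is equivalent to the existence of an identity
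\[
1=A_0\,(1-\xi Q)+\sum_{j\ge1}A_jQ_{w,j},\qquad\deg A_j\le\delta^{2n+2}\quad(j\ge0),
\]
in the variables $(x,\xi)$.

Now regard the coefficients of $P$, of the $Q_{w,j}$ and of all the $A_j$ as unknowns. Compare coefficients in these identities, and clear the denominator of $a$. This gives a system $\Sigma$ of integer equations of degree at most $2$. The corridor has at most $M\sigma\le\delta\sigma$ edges. The coefficients of $c^\delta\,Q_{w',j}\circ f$ are linear forms in the unknowns, with integer coefficients at most $2^{\delta\Delta}$ in absolute value. Hence there is a number $\nu=(\sigma\delta)^{O(n^2)}$ such that $\Sigma$ has at most $\nu$ unknowns and its equations have norm at most $2^\nu$.

Every $P\in I$ extends to a solution of $\Sigma$. Conversely, in any complex solution the polynomial $P$ vanishes on $O_u$. Since $O_u$ consists of rational points, $P$ then lies in the complex span of $I$.

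Let $k=\dim I$, and choose $k$ coefficients $y_1,\dots,y_k$ of $P$ that are coordinates on $I$. Any other coefficient $y_0$ is tied to them on $I$ by one relation $\lambda(y_0,\dots,y_k)=0$, where $\lambda$ is a primitive integer linear form. These forms cut out $I$. Fix one of them. It vanishes on all solutions of $\Sigma$, so Lemma~\ref{lem:elim} applies to $\Sigma$ with parameters $y_0,\dots,y_k$ and $s=3$. We get a non-zero $R\in\Z[y_0,\dots,y_k]$ in the ideal of $\Sigma$, with $\deg R$ and $\log_2\|R\|$ at most $2^{O(\nu^2)}$. Each rational point of the hyperplane $\lambda=0$ extends to a solution of $\Sigma$, so $\lambda$ divides $R$. By (M), $\log_2\|\lambda\|\le2^{O(\nu^2)}$.

The space of the invariants at $q$ of degree at most $d$ is the intersection of the spaces $I$, over all corridors and their nodes with location $q$. It is thus cut out by at most $N\le\nu$ forms that obey this bound. Cramer's rule gives an integer basis whose norms have logarithm at most $2^{O(\nu^2)}$, which is the stated bound. Running the algorithm of Theorem~\ref{th:gen} with this $h$ returns linearly independent invariants that span the whole space. This $h$ is exponential in a polynomial of the input length for bounded $n$, $\ell$ and $p$, and triply exponential in general. The running times follow. \qed
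\end{proof}

\end{document}
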